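\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\Capa}{\operatorname{Cap}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Heavy-Tailed Spherical $p$-Spin Model: Lifetime of the Parisi Phase and Its Jump at the Dynamical Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heavy-tailed couplings destroy the Parisi formula for spherical spin glasses, because one monomial takes over the free energy. We prove that the Parisi phase survives as a metastable phase, and we compute its lifetime. We treat the pure model with $p\ge3$ and symmetric, variance-one couplings with regularly varying tails of exponent $\frac{2p}{p-1}<\alpha<2p$. Langevin dynamics is started from the Gibbs measure conditioned to be delocalized. At every inverse temperature except the dynamical transition $\beta_d$, the probability of being delocalized at time $t$ drops from one to zero at
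\[
\log t=(1+o(1))\,\frac{p-2}{2}\,(1-q)^{-\frac p{p-2}}K^{-\frac2{p-2}} .
\]
Here $K$ is the largest normalized coupling and $q$ is the Edwards--Anderson parameter of the Gaussian model. The lifetime is stretched exponential in the dimension, and its logarithm jumps by the factor $(p-1)^{p/(p-2)}$ at $\beta_d$. The proof rests on a Lindeberg principle for capacities and resolvents whose error does not depend on the time scale.
\end{abstract}

\tableofcontents

\section{Introduction}

The Gaussian spherical $p$-spin model is the standard mean-field model of a glass. Its free energy is given by the Parisi formula \cite{CS,Tal,Chen}. Its dynamics freezes at an inverse temperature $\beta_d$, before the static transition $\beta_c$ is reached \cite{CHS}.

\medskip\noindent\textbf{Heavy tails and the Parisi formula.}
Kim \cite{Kim1} showed that for tail exponent $\alpha<2$ the largest couplings sit on non-intersecting monomials, and that a single one of them can carry the whole free energy. Sawhney and Sellke \cite{SS} proved that $2p$ moments restore the Gaussian free energy. Kim \cite{Kim2} then showed that the single monomial wins for every $\alpha<2p$. These results concern equilibrium. They do not say whether a system prepared in the Parisi phase ever finds that monomial.

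\medskip\noindent\textbf{A metastable Parisi phase.}
We answer this question for the pure model with $p\ge3$, symmetric couplings and $\frac{2p}{p-1}<\alpha<2p$.
\begin{itemize}
\item The delocalized configurations obey the Parisi formula. Started in equilibrium among them, the dynamics keeps this phase for a time $\exp(n^{\gamma+o(1)})$, where
\[
\gamma=\frac{p-1-2p/\alpha}{p-2}.
\]
The exponent $\gamma$ runs from $0$ to $1$ across the range of $\alpha$.
\item For all $\beta\ne\beta_d$, including the phase of broken replica symmetry, we find the leading constant in the logarithm of the lifetime. It is a function of the Edwards--Anderson parameter.
\item This constant jumps at $\beta_d$, where the Parisi free energy is analytic. For $p=3$ it is multiplied by $8$.
\item From any initial point, the energy per spin becomes unbounded within time $\exp(n^{\gamma+o(1)})$.
\end{itemize}

\medskip\noindent\textbf{Context and related works.}
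The closest dynamical result is that of Gheissari and Grant \cite{GG}, on metastability of Glauber dynamics in heavy-tailed Ising spin glasses. Their wells are created by the large couplings. Here the well is the Gaussian glass itself, and the largest coupling provides the way out. The universality theorems for Langevin spin glass dynamics in \cite{DLZ,DG} concern two-body interactions and bounded times. We need a comparison at stretched exponential times.

For Gaussian disorder, Dembo and Subag \cite{DS} derived the equilibrium dynamics for $\beta\le\beta_c$, and for generic strictly 1-RSB mixtures. We need the long-time plateau of the pure model at all temperatures, and we prove the required bound directly. Our description of the metastable states uses the Franz--Parisi potential \cite{FP}, planting as in \cite{EMS}, and Subag's work on bands and deep critical points \cite{Sub1,Sub2,Sub3}; see also \cite{BJ}. The reduction to non-intersecting monomials is from \cite{Kim1}. The splitting of a configuration into a bounded part and a localized part, followed by Lindeberg replacement, is from \cite{SS}.

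\subsection{Main result}

\begin{defn}[Hamiltonian]\label{def:H}
Fix $p\ge3$ and $\beta>0$. Let $J$ be symmetric, with $\E J^2=1$ and with $\P(|J|>t)$ regularly varying of index $-\alpha$, where $\frac{2p}{p-1}<\alpha<2p$. Let $J_I$ be independent copies of $J$, indexed by the $p$-element subsets of $[n]$. On $S_n=\{\sigma\in\R^n:|\sigma|^2=n\}$ put
\[
H_n(\sigma)=\sqrt{p!}\;n^{-\frac{p-1}2}\sum_IJ_I\sigma_I,\qquad \sigma_I=\prod_{i\in I}\sigma_i .
\]
Write $\omega=\beta\sqrt{p!}\,n^{-(p-1)/2}$, $\kappa_I=\omega J_I$ and $V_n=\beta H_n=\sum_I\kappa_I\sigma_I$. Set
\[
K=\max_I|\kappa_I|,\qquad L=K^{-1/(p-2)} .
\]
\end{defn}

These assumptions hold throughout. Choose $b_n$ with $\binom np\P(|J|>b_n)\to1$. Then $K/(\omega b_n)$ has a Fr\'echet limit, and $L^2=n^{\gamma+o(1)}$ in probability.

\begin{defn}[Dynamics and the Parisi phase]
Let $\mu$ be the uniform probability measure on $S_n$. Langevin dynamics $(\sigma_t)$ is the diffusion on $S_n$ with generator $\Delta_{S_n}+\nabla V_n\cdot\nabla$. It is reversible for $e^{V_n}\mu$. The \emph{Parisi phase} is
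\[
\D=\{\sigma\in S_n:\|\sigma\|_\infty\le\log n\}.
\]
Given the couplings, $\pi_n(t)$ is the probability that $\sigma_t\in\D$ when $\sigma_0$ has the Gibbs law conditioned on $\D$. By reversibility, $\pi_n$ is nonincreasing.
\end{defn}

\begin{defn}[Edwards--Anderson parameter]
Let $\varphi(t)=\beta^2t^p+t+\log(1-t)$, and let $\beta_c$ be the largest $\beta$ for which $\varphi\le0$ on $[0,1)$. For $\beta\le\beta_c$, let $q(\beta)$ be the largest zero of $\varphi'$ in $[0,1)$. For $\beta>\beta_c$, let $q(\beta)$ be the largest point in the support of the Parisi measure of the Gaussian model. Put
\[
\Delta(\beta)=\frac{p-2}2\,(1-q(\beta))^{-\frac p{p-2}},\qquad \beta_d^2=\frac{(p-1)^{p-1}}{p\,(p-2)^{p-2}} .
\]
Then $\beta_d<\beta_c$, $q(\beta)=0$ for $\beta<\beta_d$, and $q(\beta_d)=\frac{p-2}{p-1}$.
\end{defn}

The name of $\D$ is justified by the following proposition, which is in the spirit of \cite{SS}.

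\begin{prop}[Parisi formula on $\D$]\label{prop:parisi}
The restricted free energy $\frac1n\log\int_\D e^{\beta H_n}d\mu$ converges in probability to the limiting free energy of the Gaussian $p$-spin model.
\end{prop}

\begin{thm}[Lifetime of the Parisi phase]\label{thm:main}
Let $\beta\ne\beta_d$ and fix $s>0$. In probability,
\[
\pi_n\big(e^{sL^2}\big)\longrightarrow\begin{cases}1,&s<\Delta(\beta),\\0,&s>\Delta(\beta).\end{cases}
\]
If $s<\Delta(\beta)$, then with probability tending to one the whole trajectory up to time $e^{sL^2}$ satisfies $\|\sigma_t\|_\infty\le2L\log n$ and $|H_n(\sigma_t)|\le n(\log n)^C$, with $C=C(p)$.

At $\beta=\beta_d$ the same statements hold, with $s<\Delta(\beta)$ replaced by $s<\frac{p-2}2$.
\end{thm}

\begin{cor}[Law of the lifetime]\label{cor:law}
Let $\beta\neq\beta_d$ and $t_n=\inf\{t:\pi_n(t)\le\frac12\}$. Then
\[
(\omega b_n)^{\frac2{p-2}}\log t_n\ \Longrightarrow\ \Delta(\beta)\,\mathsf E^{\frac2{\alpha(p-2)}},
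\]
where $\mathsf E$ is a standard exponential random variable.
\end{cor}

\begin{thm}[Escape from every initial point]\label{thm:escape}
Let $\beta>0$ and $1\le A_n=n^{o(1)}$. There is $C=C(p,\beta)$ such that, with probability tending to one, the couplings have the following property. From every initial point, with probability at least $1-e^{-n}$, the dynamics reaches $\{H_n\ge A_nn\}$ before time $\exp(CA_n^{p/(p-2)}L^2)$.
\end{thm}

Take $A_n=e^{\sqrt{\log n}}$ and the initial law of Theorem \ref{thm:main}. The two theorems show that, at every temperature, the energy first exceeds $A_nn$ at time $\exp(n^{\gamma+o(1)})$.

We do not determine the constant at $\beta=\beta_d$, or the monomial on which the system finally condenses. For a uniform initial point we prove only the upper bound of Theorem \ref{thm:escape}.

\subsection{Sketch of proof}

At the times in question the system is confined to one metastable state of the glass. Inside it, each spin fluctuates with variance $1-q$. The $p$ spins $x_1,\dots,x_p$ of the largest monomial should therefore have free energy
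\[
\frac{|x|^2}{2(1-q)}-Kx_1\cdots x_p ,
\]
whose mountain pass has height $\Delta(\beta)L^2$.

To prove this, we bound $\pi_n$ from below by a capacity and from above by a resolvent. Both are values of quadratic variational problems, as usual in metastability \cite{BdH}. We first estimate them for Gaussian disorder plus the large monomials. A test function built from the metastable states bounds the capacity. For the resolvent we move the Gibbs measure over the pass, along a vector field built from the equilibrium dynamics.

We then replace the Gaussian couplings by heavy-tailed ones. Effective conductances are analytic functions of the local conductances, a fact familiar from composite media \cite{GP}. This gives derivative bounds in each coupling that are uniform in the time scale, and Lindeberg's method applies.

\subsection{Organization of the paper}

Section 2 isolates the large monomials, defines the variational quantities and proves Theorem \ref{thm:escape}. Section 3 finds the barrier for Gaussian disorder plus non-intersecting monomials. Section 4 passes to heavy tails and proves the remaining results. Appendix A contains two technical proofs.

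\section{Model description and single monomial analysis}

We write $R(\sigma,\sigma')=\sigma\cdot\sigma'/n$, $\nabla$ for the spherical gradient and $\partial$ for the Euclidean one. ``With high probability'' means with probability tending to one. Constants $c,C>0$ may depend on fixed parameters, but not on $n$.

Put $a=\log n$. Let $v=v(\sigma)$ be the point of $[-a,a]^n$ nearest to $\sigma$, and set
\[
u=\sigma-v,\qquad W_r=\{\sigma\in S_n:|u|\le r\}.
\]
Thus $\D=W_0$. Let $\rho(w)$ be the distance from $w$ to $[-a/2,a/2]^n$. If $w$ is a rotation invariant random vector with $|w|^2\le\chi n$ and $\chi\le1$, L\'evy's inequality \cite{Led} gives
\begin{equation}\label{eq:levy}
\P(\rho(w)\ge r)\le2\exp\Big(-\frac{n-2}n\cdot\frac{r^2}{2\chi}\Big).
\end{equation}

\subsection{The large monomials}

Fix $\eta>0$, small in terms of $p$ and $\alpha$. Call $I$ a \emph{spike} if $|J_I|>b_nn^{-\eta}$. The expected number of spikes is $n^{\alpha\eta+o(1)}$, and their positions are uniform. Hence, with high probability, there are at most $n^{2p\eta}$ spikes, they are pairwise disjoint, and $a^{-1}\le K/(\omega b_n)\le a$.

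From now on we condition on the positions and values of the spikes, and assume these three properties. Then $L=n^{\gamma/2+o(1)}$ is deterministic. The other $\kappa_I$ are independent, symmetric and bounded by
\[
\kappa_0:=\omega b_nn^{-\eta}=Kn^{-\eta+o(1)} .
\]

Let $S$ be the union of the spikes and $U(\sigma)=\sum_{I\text{ spike}}\kappa_I\sigma_I$. Disjointness and the AM--GM inequality give
\begin{equation}\label{eq:U}
|U(\sigma)|\le Kp^{-p/2}\big(|u|+n^{2p\eta}\big)^p .
\end{equation}
We take $\eta$ so small that $Kn^{2p^2\eta}\to0$. Then $n^{2p\eta}=o(L)$, and $U=o(1)$ on $\D$.

There is a unit vector $e$, supported on the largest spike, with $U(re)=Kp^{-p/2}r^p$. For $0<\chi\le1$, the function
\begin{equation}\label{eq:Gamma}
\Gamma_\chi(r)=\frac{r^2}{2\chi}-Kp^{-p/2}r^p,\qquad r\ge0,
\end{equation}
attains its maximum $\Delta_\chi L^2$ at $r_\chi$, where
\[
r_\chi=\sqrt p\,\chi^{-\frac1{p-2}}L,\qquad \Delta_\chi=\frac{p-2}2\chi^{-\frac p{p-2}} .
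\]
Note that $\Delta(\beta)=\Delta_{1-q(\beta)}$.

\subsection{Capacity and resolvent}

Fix a radius $\ell$ and put $W=W_\ell$. For a small $\delta>0$ let $\D_\delta=W_{2\delta L}$. For a bounded function $V$ on $W$, a set $A\subset W$ and $\lambda>0$, define
\begin{align*}
Z(A)&=\int_Ae^Vd\mu,\\
\Capa_\lambda&=\inf_{f=0\text{ off }W}\int_W\big(|\nabla f|^2+\lambda(f-1_{\D_\delta})^2\big)e^Vd\mu,\\
\Res_\lambda&=\sup_f\Big\{2\int_\D fe^Vd\mu-\int_W\big(|\nabla f|^2+\lambda f^2\big)e^Vd\mu\Big\}.
\end{align*}
Here $f$ ranges over Lipschitz functions on $S_n$. We use $\Capa_\lambda$ and $\Res_\lambda$ only with $\ell=L\log n$.

\begin{lem}\label{lem:spec}
Take $V=V_n$ and $t=1/\lambda$.
\begin{enumerate}
\item[(i)] $Z(\D)\pi_n(t)\le\lambda\Res_\lambda$.
\item[(ii)] Start from the Gibbs law conditioned on $\D_\delta$. The probability of leaving $W_{\ell+1}$ before time $t$, or of ending outside $\D_\delta$, is at most $2\Capa_\lambda/(\lambda Z(\D_\delta))$.
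\end{enumerate}
\end{lem}

\begin{proof}
Let $-\mathsf A$ be the generator, acting on $L^2(e^V\mu)$. Enlarging the second integral in $\Res_\lambda$ to the whole sphere lowers the supremum to $\langle1_\D,(\lambda+\mathsf A)^{-1}1_\D\rangle$. Since $e^{-x/\lambda}\le\lambda/(\lambda+x)$, (i) follows.

Now give $\mathsf A$ Dirichlet conditions on $\{|u|<\ell+1\}$. Then $\Capa_\lambda\ge\langle1_{\D_\delta},\lambda\mathsf A(\lambda+\mathsf A)^{-1}1_{\D_\delta}\rangle$. Since $1-e^{-x/\lambda}\le2x/(\lambda+x)$, (ii) follows.
\end{proof}

\subsection{Escape along one monomial}

The proof of Theorem \ref{thm:escape} is a canonical path argument, as in \cite{HKS}. It uses only the largest coupling and the fact that $H_n$ is affine in each spin.

\begin{proof}[Proof of Theorem \ref{thm:escape}]
Assume that the largest coupling sits on $\{1,\dots,p\}$. Put $b=1+\beta A_n$ and $r=(C_1b)^{1/(p-2)}L=o(\sqrt n)$, with $C_1$ large. For $w\in\R^n\setminus\{0\}$ define
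\[
\Lambda(w)=V_n(\sqrt n\,w/|w|)-n\log|w| .
\]
Fix $w$ with $\sqrt n\le|w|\le2\sqrt n$ and $h:=V_n(\sqrt n\,w/|w|)\le bn$. For $z\in\R^p\subset\R^n$ with $|z|\le pr$, define $y$ by $|w+z|^2=(1+y)|w|^2$. Homogeneity gives
\[
\Lambda(w+z)-\Lambda(w)=(1+y)^{-p/2}\Big[\big(\tfrac{\sqrt n}{|w|}\big)^p\big(V_n(w+z)-V_n(w)\big)-\theta(y)\Big],
\]
where $\theta(y)=(1+y)^{p/2}\big(h+\frac n2\log(1+y)\big)-h$. We have $\theta(0)=0$, and $\theta'(0)$ and $\theta''$ are bounded above by $Cbn$. Also $y^2\le C|z|^2/n$. Therefore
\begin{equation}\label{eq:fiber}
\Lambda(w+z)-\Lambda(w)\ge(1+y)^{-p/2}\big[P(z)-Cb|z|^2\big].
\end{equation}
Here $P$ is affine in each variable, $P(0)=0$, and $|\partial_1\cdots\partial_pP|\ge2^{-p}K$.

We build a path from $z=0$ along which $P$ does not decrease. For $j=p,p-1,\dots,3$, choose a sign of $z_j$ in which $P$ is nondecreasing, and move $z_j$ by either $0$ or $r$ in that direction. The function $\partial_1\cdots\partial_{j-1}P$ is affine in $z_j$ with slope $\partial_1\cdots\partial_jP$. So one of the two moves gives
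\[
|\partial_1\cdots\partial_{j-1}P|\ge\tfrac r2\,|\partial_1\cdots\partial_jP| .
\]
After these moves, $|\partial_1\partial_2P|\ge2^{-p}K(r/2)^{p-2}$. Finally move $(z_1,z_2)$ straight to $(\pm r,\pm r)$, with signs that make the quadratic term positive and the linear term nonnegative. By \eqref{eq:fiber}, $\Lambda$ never drops by more than $Cbr^2$ along the path. If $C_1$ is large, it ends at least $br^2$ above its initial value.

Let $f$ be Lipschitz and vanish on $\{H_n\ge A_nn\}$, and extend it to be constant along rays. Bound $f(w)^2$ by twice its value at the end of the path plus $Cr$ times the integral of $|\partial f|^2$ along the path. Integrate against $e^{\Lambda(w)}dw$. There are boundedly many path shapes, and $|w|^{-n}dw$ is scale invariant. Hence
\[
\int f^2e^{V_n}d\mu\le Ce^{-br^2}\int f^2e^{V_n}d\mu+Cr^2e^{Cbr^2}\int|\nabla f|^2e^{V_n}d\mu .
\]
So the first Dirichlet eigenvalue of $\{H_n<A_nn\}$ is at least $\lambda_1=e^{-Cbr^2}$.

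Since $K\le1$, both $V_n$ and $\nabla V_n$ are bounded by $n^C$. By Girsanov's theorem, the law of $\sigma_1$ from any initial point has a density with respect to the Gibbs measure whose $L^2$ norm is at most $\exp(n^C)$. The probability of not having escaped by time $1+t$ is thus at most $\exp(n^C-\lambda_1t)$. As $br^2\le CA_n^{p/(p-2)}L^2$, the theorem follows.
\end{proof}

\section{The Gaussian model with non-intersecting monomials}

Let $g$ be a standard Gaussian tensor indexed by $[n]^p$, and
\[
H^g(\sigma)=n^{-\frac{p-1}2}\sum g_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p}.
\]
Fix a sequence $\beta_n\to\beta$. Let $G$ be the Gibbs measure of $\beta_nH^g$, with averages $\langle\cdot\rangle$, generator $\cL$ and semigroup $P_t$. Let $\mathsf P$ be the joint law of $g$ and $\sigma\sim G$. It is invariant under simultaneous rotations, so $\E G=\mu$. Write $q=q(\beta)$. The goal of this section is the following.

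\begin{prop}[Gaussian barrier]\label{prop:barrier}
Take $V=V^g:=\beta_nH^g+U$, $\ell=L\log n$ and $\lambda=e^{-sL^2}$.
\begin{enumerate}
\item[(i)] If $s>\Delta(\beta)$, then $\lambda\Res_\lambda\le e^{-cL^2}Z(\D)$ with high probability.
\item[(ii)] Suppose that $s<\Delta(\beta)$ and $\beta\ne\beta_d$, or that $s<\frac{p-2}2$. For every small enough $\delta$, we have $\Capa_\lambda\le e^{-cL^2}\lambda Z(\D)$ with high probability.
\end{enumerate}
\end{prop}

\subsection{Known results and a concentration property}

We use three groups of known results.

\smallskip\noindent\textbf{(P) The Parisi formula} \cite{Tal,Chen}. Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(0)=0$. The expected free energy of the Gaussian spherical model with covariance $n\xi(R)$ converges to the minimum of
\[
\mathcal P(\xi,\zeta)=\frac12\Big[\int_0^1\xi'x+\int_0^{\hat q}\frac{dt}{\hat x(t)}+\log(1-\hat q)\Big].
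\]
The minimum is over probability measures $\zeta$ on $[0,1)$ with $\hat q=\max\operatorname{supp}\zeta<1$, where $x(t)=\zeta([0,t])$ and $\hat x(t)=\int_t^1x$. A measure $\zeta$ is the minimizer, called the Parisi measure, if and only if it is supported on the maximizers of $t\mapsto\int_0^tF$. Here
\[
F(t)=\xi'(t)-\int_0^t\hat x^{-2}.
\]
For $\xi=\beta^2t^p$, the Parisi measure is $\delta_0$ exactly when $\beta\le\beta_c$.

If $t^j$ has a positive coefficient in $\xi$, the mean of $R^j$ for two Gibbs samples converges to $\int t^jd\zeta$. Indeed, the free energy is convex in the square root of that coefficient, and $\mathcal P(\cdot,\zeta)$ is a smooth upper bound touching its limit. In particular, with $\zeta$ the Parisi measure of $\beta^2t^p$,
\[
\E\langle R^p\rangle\to\varrho:=\int t^pd\zeta,\qquad \E\langle H^g\rangle/n\to\beta(1-\varrho).
\]

\smallskip\noindent\textbf{(C) Deep critical points} \cite{ABC,Sub1,Sub2}. We have $\max H^g/n\to E_0$ in probability, with $pE_0>2\sqrt{p(p-1)}$. The expected number of critical points with $H^g\ge(E_0-\theta)n$ is at most $e^{n\epsilon(\theta)}$ for large $n$, where $\epsilon(\theta)\to0$ as $\theta\to0$. For each $\epsilon>0$ there is $\theta>0$ such that, with high probability, any two such critical points $x\ne\pm x'$ satisfy $|R(x,x')|\le\epsilon$.

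\smallskip\noindent\textbf{(B) Bands} \cite{Sub3}. Let $\beta_n=\beta>\beta_c$, and let $x_*$ maximize $H^g$. For each $\epsilon>0$,
\[
\tfrac1n\log G\big(|R(\sigma,x_*)-\sqrt q|\le\epsilon\big)\to0\quad\text{in probability}.
\]
This is Subag's TAP representation at the point $q$ of the support of the Parisi measure.

\smallskip
The next lemma is proved in Appendix A.

\begin{lem}\label{lem:q}
For every $\beta$, $q$ is the largest solution in $[0,1)$ of
\begin{equation}\label{eq:q}
\beta^2p\,(q^{p-1}-\varrho)=\frac q{1-q}.
\end{equation}
If $\beta>\beta_c$, then $q>1/2$.
\end{lem}

Let $\mathcal K$ be the set of tensors with injective norm at most $C_0\sqrt n$. For large $C_0$, $\P(g\notin\mathcal K)\le e^{-n}$.

\begin{lem}\label{lem:conc}
Let $O(g,\sigma)$ be invariant under simultaneous rotations, and $Cn^{-1/2}$-Lipschitz in $g\in\mathcal K$ for the Euclidean norm. There are numbers $o_n$ such that $\mathsf P(|O-o_n|>\epsilon)\le e^{-c(\epsilon)n}$ for each $\epsilon>0$ and large $n$.
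\end{lem}

\begin{proof}
By invariance we may condition on $\sigma$. The conditional density of $g$ is proportional to
\[
\exp\Big(-\tfrac12|g|^2+\beta_nH^g(\sigma)-\log\int e^{\beta_nH^g}d\mu\Big).
\]
The second term is linear in $g$ and the third is concave. So this law is strongly log-concave and has Gaussian concentration \cite{Led}. Apply this to a Lipschitz extension of $O$ from $\mathcal K$.
\end{proof}

\subsection{The plateau of the equilibrium dynamics}

Let $M_t(\sigma)=(P_t\sigma_i)_{i\le n}$ be the mean position at time $t$. Let $N_t(\sigma)$ be the matrix with rows $\nabla P_t\sigma_i$. For $g\in\mathcal K$ and bounded $t$,
\begin{equation}\label{eq:reg}
\|N_t\|\le C,\qquad M_t/\sqrt n\text{ and }N_t\text{ are }Cn^{-1/2}\text{-Lipschitz in }\sigma\text{ and in }g .
\end{equation}
Here $\|\cdot\|$ is the operator norm. To see this, generate the noise by a Brownian motion $O_t$ on $SO(n)$. Then $w_t=O_t^{-1}\sigma_t$ solves $\dot w=\beta_nO_t^{-1}\nabla H^g(O_tw)$. Rescaled to the unit sphere, this vector field is linear in $g$. Its derivatives are bounded by $C/\sqrt n$ times the injective norm of $g$. Gronwall's inequality gives \eqref{eq:reg}. Off $\mathcal K$ the same argument bounds $\|N_t\|$ by an exponential of that ratio, so the complement of $\mathcal K$ is negligible in the expectations below.

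Let $C_n(t)=\E R(\sigma_0,\sigma_t)$ for the stationary dynamics. By reversibility, $C_n$ is nonnegative and nonincreasing, $|C_n'|\le1$, and
\begin{equation}\label{eq:fdt}
\tfrac1n\E\langle\tr N_tN_{t'}^{\mathsf T}\rangle=-C_n'(t+t').
\end{equation}
For fixed $t$, we have $R(\sigma_0,\sigma_t)-C_n(t)\to0$ in probability. Indeed, given $(g,\sigma_0)$ its variance is $O(1/n)$ by $\|N_t\|\le C$, and its conditional mean $\sigma_0\cdot M_t/n$ concentrates by Lemma \ref{lem:conc}.

\begin{prop}\label{prop:plateau}
For each $\epsilon>0$ there is $T$ with $\limsup_nC_n(T)\le q+\epsilon$.
\end{prop}

\begin{proof}
Otherwise $C_n\to C$ pointwise along a subsequence, with $\bar q:=C(\infty)>q$. We show that $\bar q$ solves \eqref{eq:q}, which contradicts Lemma \ref{lem:q}.

Let $\tau$ be an independent exponential time of rate $\lambda$. In this proof, $\approx$ means equality in the limit $n\to\infty$ followed by $\lambda\to0$. We compute
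\[
Y=\frac{\beta_n}n\,\E\big[\sigma_0\cdot\partial H^g(\sigma_\tau)\big]
\]
in two ways.

First, $\cL\sigma=\beta_n\partial H^g(\sigma)-(\beta_npH^g(\sigma)+n-1)\sigma/n$. The energy $H^g/n$ concentrates at $\beta(1-\varrho)$. Moreover, $\frac1n\E[\sigma_0\cdot(\cL\sigma)(\sigma_\tau)]=\E C_n'(\tau)=O(\lambda)$. Hence
\begin{equation}\label{eq:Y1}
Y\approx\bar q\,\big(1+\beta^2p(1-\varrho)\big).
\end{equation}

Second, we integrate by parts in $g$. Write $f^\lambda=\lambda(\lambda-\cL)^{-1}f$. Given $g$, the mean of $f(\sigma_0)k(\sigma_\tau)$ is $\langle fk^\lambda\rangle$. By the resolvent identity, its derivative when $\beta_nH^g$ is perturbed in a direction $h$ equals
\[
\big\langle h\,(fk^\lambda+f^\lambda k-f^\lambda k^\lambda)\big\rangle-\langle h\rangle\langle fk^\lambda\rangle-\lambda^{-1}\langle h\,\nabla f^\lambda\cdot\nabla k^\lambda\rangle .
\]
Thus $Y$ is $\beta_n^2p$ times the mean of this expression with
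\[
f=\sigma/\sqrt n,\qquad k=f^{\otimes(p-1)},\qquad h=f^{\otimes p},
\]
all tensor indices being contracted.

The first three terms are moments of overlaps between $\sigma_0$ and later points. They converge to $\bar q^{p-1}$, $\bar q$ and $-\bar q^{p}$.

The fourth term is $-\E[R(\sigma_0,\sigma')R(\sigma_\tau,\sigma')^{p-1}]$, where $\sigma'$ is an independent Gibbs sample. The Dirichlet form of $R(\cdot,\sigma')$ is at most $1/n$. So the two overlaps differ by at most $(2/\lambda n)^{1/2}$ in $L^2$, and this term converges to $-\varrho$.

For the last term, use $|h|=1$ and the Cauchy--Schwarz inequality. The spectral theorem gives $\lambda^{-1}\langle|\nabla k^\lambda|^2\rangle\le\frac14$. With $\tau'$ an independent copy of $\tau$, it also gives
\[
\lambda^{-1}\E\langle|\nabla f^\lambda|^2\rangle=\E C_n(\tau)-\E C_n(\tau+\tau')\approx0 .
\]
Therefore $Y\approx\beta^2p(\bar q^{p-1}+\bar q-\bar q^p-\varrho)$. Comparing with \eqref{eq:Y1}, we get $\beta^2p(1-\bar q)(\bar q^{p-1}-\varrho)=\bar q$, as claimed.
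\end{proof}

\subsection{The structure of the metastable states}

\begin{prop}\label{prop:cells}
Suppose that $\beta>\beta_d$ and $1-q<\chi\le1$, or that $\chi=1$. There is a random countable family of disjoint Borel subsets of $S_n$, called cells, with the following properties.
\begin{enumerate}
\item[(i)] Each cell has a centre $m$ with $|m|^2\le n$, and $|\sigma-m|^2\le\chi n$ on the cell.
\item[(ii)] The joint law of $g$, the cells and their centres is rotation invariant.
\item[(iii)] Let $\mathcal B$ be the set of points whose $2$-neighbourhood in $S_n$ does not lie in a single cell. With high probability, $G(\mathcal B)\le e^{-cn}$.
\end{enumerate}
\end{prop}

\begin{proof}
For $\chi=1$ take the whole sphere, with centre $0$. In the other cases we may assume $\beta_n=\beta$, since this changes Gibbs weights by $e^{o(n)}$ on $\mathcal K$. Let $\epsilon>0$ be small.

\smallskip\noindent\emph{Case $\beta>\beta_c$.}
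We first claim that, for small $\theta$ and with high probability, every point with $H^g\ge(E_0-\theta)n$ is within distance $\epsilon\sqrt n$ of a critical point that also satisfies this inequality.

At a critical point of energy $En$, the Hessian is distributed as a GOE matrix with spectral edge $2\sqrt{p(p-1)}$, shifted by $-pE$ \cite{ABC}. Moving the top eigenvalue a fixed distance beyond the edge has probability $e^{-cn}$. By the Kac--Rice formula and (C), for small $\theta$ all these critical points therefore have Hessian at most $-c$, with high probability. Third derivatives are $O(n^{-1/2})$ on $\mathcal K$. So $H^g$ drops by at least $c'\epsilon^2n$ at distance $\epsilon\sqrt n$ from each of them. If $2\theta<c'\epsilon^2$, each component of $\{H^g\ge(E_0-\theta)n\}$ thus lies within that distance of its own maximum. This proves the claim.

Next apply Lemma \ref{lem:conc} to
\[
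O(g,\sigma)=\max\{H^g(x)/n:\ x\in S_n,\ R(x,\sigma)\ge\sqrt q-\epsilon\}.
\]
By (B), $\mathsf P(O\ge E_0-\theta/3)\ge e^{-o(n)}$. Concentration then forces $\mathsf P(O<E_0-\theta)\le e^{-cn}$. So, with high probability, all but $e^{-cn}$ of the Gibbs mass has overlap at least $\sqrt q-2\epsilon$ with one of our critical points.

To each such critical point $x$ attach the cell $\{R(\cdot,x)\ge\sqrt q-3\epsilon\}$, with centre $\sqrt q\,x$. These cells are disjoint, because $q>1/2$ and distinct critical points have overlap at most $\epsilon$. On a cell, $|\sigma-m|^2\le(1-q+6\epsilon)n$. On the exceptional event of the disorder we take no cells. Properties (i)--(iii) follow.

\smallskip\noindent\emph{Case $\beta_d<\beta\le\beta_c$.}
In the planted law, $\sigma$ is uniform and $H^g=\tilde H+\beta nR(\cdot,\sigma)^p$, with $\tilde H$ an independent copy of the Gaussian Hamiltonian. Its density with respect to $\mathsf P$ is the partition function divided by its mean. The free energy is $\beta^2/2$ and concentrates. Hence events that are exponentially unlikely under the planted law are exponentially unlikely under $\mathsf P$.

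Consider the slice $R(\cdot,\sigma)=r$ under the planted law. Its entropy per spin is $\frac12\log(1-r^2)$. On it, $\beta H^g$ is the sum of $\beta^2nr^p$, the constant $\beta r^p\tilde H(\sigma)$, and a mixed model with
\[
\xi_r(t)=\beta^2\big(r^2+(1-r^2)t\big)^p-\beta^2r^{2p}.
\]
Use (P) with $\zeta=\delta_{r/(1+r)}$. The free energy of the slice, entropy included, is then at most $\frac12(\beta^2+\varphi(r))$.

At $r=q$ this bound is attained. Indeed, with $t_0=q/(1+q)$, direct computation gives $F(t_0)=0$ and
\[
F'(t)\le(1-q^2)^2\varphi''(q)\le0\quad(t<t_0),\qquad
F(t)=(1-q^2)\,\varphi'\big(q^2+(1-q^2)t\big)\le0\quad(t>t_0).
\]
The coefficients of $t$ and $t^2$ in $\xi_q$ are positive. By (P), two samples from this slice therefore have overlap $q^2+(1-q^2)t_0+o(1)=q+o(1)$.

Since $\beta>\beta_d$, $\varphi$ increases strictly on $[q-3\epsilon,q]$ and decreases on $[q,1)$. Put $d=e^{n\varphi(q)/2}$, and fix an integer $k\ge1/\epsilon$ and $\theta>0$. We discretize $r$, using that $H^g$ is $C\sqrt n$-Lipschitz, and apply Gaussian concentration to the restricted free energies. Outside an event of exponentially small $\mathsf P$-probability, this gives
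\begin{gather*}
G\big(R(\cdot,\sigma)\ge q-3\epsilon\big)\le de^{\theta n},\qquad
G\big(q-3\epsilon\le R(\cdot,\sigma)\le q-\epsilon\big)\le de^{-c_1n},\\
G^{\otimes k}\big(R(\sigma^i,\sigma)>q-\epsilon\text{ and }R(\sigma^i,\sigma^j)\le q+\epsilon\text{ for all }i\ne j\big)\ge d^ke^{-\theta n}.
\end{gather*}
Here $c_1>0$ does not depend on $\theta$.

We now use the random partition of \cite{CKR}. Draw an infinite sequence of independent tuples $(\sigma^1,\dots,\sigma^k)$ from $G^{\otimes k}$. Discard those in which two members have overlap above $q+\epsilon$. Each remaining tuple, in turn, takes as its cell the points not yet taken that satisfy $\min_iR(\cdot,\sigma^i)\ge q-2\epsilon$. Its centre is $m=\frac1k\sum_i\sigma^i$. Then $|m|^2\le(q+2\epsilon)n$, and $|\sigma-m|^2\le(1-q+6\epsilon)n$ on the cell.

For $\sigma$ satisfying the three estimates, look at the first remaining tuple with $\min_iR(\sigma,\sigma^i)\ge q-3\epsilon$. If this minimum exceeds $q-\epsilon$, then $\sigma\notin\mathcal B$. The opposite has probability at most
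\[
\frac{k\,de^{-c_1n}(de^{\theta n})^{k-1}}{d^ke^{-\theta n}}=ke^{-(c_1-k\theta)n}.
\]
Take $\theta<c_1/k$. Markov's inequality gives (iii).
\end{proof}

\subsection{The nucleation barrier}

We divide $Z$, $\Capa_\lambda$ and $\Res_\lambda$ by the Gaussian partition function, so that $e^Vd\mu$ becomes $e^UdG$. Then $\frac12\le Z(\D)\le2$ with probability $1-O(1/n)$.

\begin{proof}[Proof of Proposition \ref{prop:barrier}(i)]
Choose $\chi<1-q$ with $\Delta_\chi<s$. By Proposition \ref{prop:plateau}, there is $T$ such that $\chi_n:=1-C_n(T)\ge\chi$ for large $n$. Define
\[
\psi=\int_0^Te\cdot M_t\,dt,\qquad A=\int_0^TN_t\,dt .
\]
Then $\nabla\psi=A^{\mathsf T}e$ and $\cL\psi=e\cdot M_T-e\cdot\sigma$. Let $\Theta_h$ be the flow of $\nabla\psi$. We run it up to $h_1=C_1L$, where $C_1$ is so large that $\Gamma_{\chi_n}(\chi_nh_1)\le-2L^2$.

For small $\theta>0$, let $\mathcal G$ be the set of $\sigma\in\D$ such that
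\begin{equation}\label{eq:good}
|e\cdot M_T|\le\theta L,\qquad |(\nabla\psi)_S-\chi_ne|\le\theta,\qquad \nabla\psi\cdot\nabla\cL\psi\ge-\chi_n-\theta .
\end{equation}
Here the subscript $S$ denotes the projection on the coordinates in $S$. We claim that
\begin{equation}\label{eq:bad}
\E G(\D\setminus\mathcal G)\le e^{-cL^2}.
\end{equation}
The vector $M_T$ is rotation invariant under $\mathsf P$, and $|M_T|^2\le n$. So the first condition fails with probability at most $e^{-cL^2}$.

The matrices $A$ and $(N_T-N_0)A^{\mathsf T}$ are bounded on $\mathcal K$ and invariant in law under conjugation. For any such matrix $B$, concentration on the sphere and $|S|=o(n)$ give $|(Be)_S-(\frac1n\tr B)e|\le\theta/2$, outside an event of probability $e^{-cn}$. By \eqref{eq:reg}, \eqref{eq:fdt} and Lemma \ref{lem:conc}, the two normalized traces concentrate exponentially at
\[
\chi_n\qquad\text{and}\qquad C_n(T)-C_n(2T)-\chi_n\ge-\chi_n .
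\]
Since $\nabla\psi\cdot\nabla\cL\psi=e\cdot(N_T-N_0)A^{\mathsf T}e$, this proves \eqref{eq:bad}.

Let $g\in\mathcal K$, $\sigma\in\mathcal G$ and $h\le h_1$. By \eqref{eq:reg}, the flow moves $\sigma$ by $O(L)$ and so stays in $W$. Along the flow, $\nabla\psi$ and $\nabla\cL\psi$ change by $O(L/\sqrt n)=o(1)$. Hence \eqref{eq:good} gives
\[
|(\Theta_h\sigma)_S-\chi_nhe|\le C\theta L,\qquad \cL\psi(\Theta_h\sigma)\ge-\chi_nh-C\theta L .
\]
The function $U$ is $O(L)$-Lipschitz where $|\sigma_S|=O(L)$. Therefore
\[
\Lambda_h(\sigma):=\int_0^h\cL\psi(\Theta_{h'}\sigma)\,dh'+U(\Theta_h\sigma)\ge-\Gamma_{\chi_n}(\chi_nh)-C\theta L^2 .
\]
For small $\theta$ we obtain $\Lambda_{h_1}\ge L^2$, and $\Lambda_h\ge-s'L^2$ for all $h\le h_1$, with some $s'<s$.

The divergence of $\nabla\psi$ with respect to $G$ is $\cL\psi$. So Liouville's formula gives, for $\phi\ge0$,
\[
\int_{\mathcal G}\phi(\Theta_h\sigma)e^{\Lambda_h(\sigma)}dG\le\int_W\phi\,e^UdG .
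\]
For Lipschitz $f$ put $\mathfrak a(f)=\int_W(|\nabla f|^2+\lambda f^2)e^UdG$. Comparing $f(\sigma)$ with $f(\Theta_{h_1}\sigma)$ along the flow, we get
\[
\int_{\mathcal G}f^2dG\le2e^{-L^2}\int_Wf^2e^UdG+Ch_1^2e^{s'L^2}\int_W|\nabla f|^2e^UdG\le e^{-cL^2}\frac{\mathfrak a(f)}\lambda .
\]
On $\D\setminus\mathcal G$ use the Cauchy--Schwarz inequality and \eqref{eq:bad}. With high probability, $(\int_\D fe^UdG)^2\le e^{-cL^2}\mathfrak a(f)/\lambda$ then holds for all $f$. This is (i).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:barrier}(ii)]
Choose $\chi$ admissible in Proposition \ref{prop:cells}, with $\Delta_\chi>s$. Let $\Omega$ be the union of the cells whose centre satisfies $\rho(m)\le\delta L$. Take the test function
\[
f(\sigma)=\min\{1,\operatorname{dist}(\sigma,S_n\setminus\Omega)\}\cdot\min\{1,(r_\chi-|u|)_+\}.
\]
It is $2$-Lipschitz and vanishes off $W_{r_\chi}$. Off $\mathcal B$, its first factor is locally constant and equals $1_\Omega$. The set $\mathcal B\cap W_{r_\chi}$ has weight at most $e^{-cn+CL^2}$, which is negligible.

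On $\Omega$ we have $\rho(\sigma-m)\ge|u|-\delta L$. Under the joint law of $\sigma\sim G$ and the cells, $\sigma-m$ is rotation invariant and $|\sigma-m|^2\le\chi n$. By \eqref{eq:levy} and \eqref{eq:U}, for $2\delta L\le r\le r_\chi$,
\begin{equation}\label{eq:shell}
\E\int_{\Omega\cap\{r\le|u|\le r+1\}}e^UdG\le\exp\Big(-\frac{(r-\delta L)^2}{2\chi}+Kp^{-p/2}r^p+o(L^2)\Big).
\end{equation}
Taking $r=r_\chi-1$ shows that $\int|\nabla f|^2e^UdG\le e^{-cL^2}\lambda$ with high probability, if $\delta$ is small.

It remains to bound the weight of $\{f\ne1_{\D_\delta}\}$. Off $\mathcal B$, this set consists of $\Omega\cap\{2\delta L<|u|<r_\chi\}$ and $\D_\delta\setminus\Omega$. For the first part, the main term of the exponent in \eqref{eq:shell} equals
\[
-\frac{r^2}\chi\Big[\frac12\Big(1-\frac{\delta L}r\Big)^2-\frac1p\Big(\frac r{r_\chi}\Big)^{p-2}\Big].
\]
For small $\delta$ the bracket exceeds $1/10$, as one sees by treating $r\le\sqrt\delta L$ and $r\ge\sqrt\delta L$ separately. On the second part, $\rho(m)>\delta L$ and $U\le(2\delta)^pL^2+o(L^2)$. By \eqref{eq:levy}, its expected weight is at most $\exp(-\frac12\delta^2L^2+(2\delta)^pL^2+o(L^2))$. Since $p\ge3$, both parts have weight at most $e^{-cL^2}$ with high probability. This proves (ii).
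\end{proof}

\section{Extension to heavy-tailed model}

From now on we take
\[
\beta_n^2=\beta^2\,\E\big[J^2\,\big|\,|J|\le b_nn^{-\eta}\big].
\]
Then $\beta_n\to\beta$. For a set $I$ that is not a spike, $\sigma_I$ has coefficients of equal variance in $V_n$ and in $V^g$.

\begin{prop}[Comparison on all time scales]\label{prop:transfer}
Let $a\le\ell\le L\log n$. Let $\Psi(V)$ be the logarithm of the ratio of two quantities among $1$, $Z(A)$, $\Capa_\lambda$ and $\Res_\lambda$, where $A\subset W_\ell$ has positive measure. There are $c,C>0$, independent of $\ell$, $A$ and $\lambda$, such that for all $x\in\R$ and $w\ge1+n^{-c}\ell^2$,
\[
\P\big(\Psi(V_n)>x+3w\big)\le\P\big(\Psi(V^g)>x\big)+C\,\frac{n^{-c}\ell^2+a^{2p}}w+\frac Cn .
\]
If the monomials with a repeated index are deleted from $V^g$, the term $a^{2p}$ can be omitted.
\end{prop}

\subsection{Derivatives of capacities and resolvents}

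Each of $1/Z(A)$, $1/\Capa_\lambda$ and $\Res_\lambda$ has the form
\[
\mathcal R(V)=\sup_f\{2\mathfrak l_V(f)-\mathfrak a_V(f,f)\},\qquad \mathfrak a_V(f,f)=\int_W|Df|^2e^Vd\mu,
\]
where $D$ is a linear map that does not depend on $V$.
\begin{itemize}
\item For $1/Z(A)$, $f$ is a real number, $Df=f1_A$ and $\mathfrak l(f)=f$.
\item For $1/\Capa_\lambda$, the variable is a pair $(f,z)$ with $z\in\R$. We take $D(f,z)=(\nabla f,\sqrt\lambda(f-z1_{\D_\delta}))$ and $\mathfrak l(f,z)=z$.
\item For $\Res_\lambda$, $Df=(\nabla f,\sqrt\lambda f)$ and $\mathfrak l_V(f)=\int_\D fe^Vd\mu$.
\end{itemize}
Complete the space in the norm $\|f\|=\mathfrak a_V(f,f)^{1/2}$, and let $f_V$ be the maximizer. Then $\nu_V=|Df_V|^2e^V\mu/\mathcal R(V)$ is a probability measure on $W$. Define
\[
[h]_V^2=\int h^2d\nu_V+\sup_\D h^2 .
\]
Sup norms below are taken on $W$.

\begin{lem}\label{lem:der}
There are absolute constants $c,C$ with the following properties, for all bounded $h$.
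\begin{enumerate}
\item[(i)] $|\log\mathcal R(V+h)-\log\mathcal R(V)|\le3\|h\|_\infty$.
\item[(ii)] For real $|t|\le c/\|h\|_\infty$, the function $\phi(t)=\log\mathcal R(V+th)$ satisfies $|\phi'|\le C[h]_V$ and $|\phi^{(k)}|\le C[h]_V^2\|h\|_\infty^{k-2}$ for $k=2,3,4$.
\item[(iii)] If $|h'|\le c|h|/\|h\|_\infty$ pointwise, then $C^{-1}[h]_V\le[h]_{V+h'}\le C[h]_V$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\mathcal R=\sup\mathfrak l(f)^2/\mathfrak a(f,f)$. For $\Res_\lambda$ we may restrict to $f\ge0$. This gives (i).

Let $t$ be complex with $|t|\,\|h\|_\infty\le1/4$. Let $\mathfrak a_t$ and $\mathfrak l_t$ be the complex bilinear and linear forms obtained from $V+th$. Then $\|\mathfrak a_t-\mathfrak a_0\|<1/2$. So $\mathcal R(t)=\mathfrak l_t(\mathfrak a_t^{-1}\mathfrak l_t)$ is analytic. With $f=f_V$ and $\mathfrak r_t=\mathfrak l_t-\mathfrak a_t(f,\cdot)$,
\begin{equation}\label{eq:resid}
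\mathcal R(t)=2\mathfrak l_t(f)-\mathfrak a_t(f,f)+\mathfrak r_t(\mathfrak a_t^{-1}\mathfrak r_t).
\end{equation}

Since $\mathfrak r_0=0$, we have $\mathfrak r_t=(\mathfrak l_t-\mathfrak l_0)-(\mathfrak a_t-\mathfrak a_0)(f,\cdot)$. By the Cauchy--Schwarz inequality, the second part has norm at most $C|t|(\mathcal R(0)\int h^2d\nu_V)^{1/2}$. The first part is nonzero only for $\Res_\lambda$. In that case $\mathfrak l_0(|k|)\le\mathcal R(0)^{1/2}\|k\|$ for all $k$, so its norm is at most $C|t|\,\mathcal R(0)^{1/2}\sup_\D|h|$. Thus
\[
\|\mathfrak r_t\|\le C|t|\,[h]_V\,\mathcal R(0)^{1/2}.
\]
Expanding $e^{th}$ in the first two terms of \eqref{eq:resid} gives
\[
\mathcal R(t)/\mathcal R(0)=1+tb+O(|t|^2[h]_V^2),\qquad |b|\le C[h]_V .
\]
As $[h]_V\le2\|h\|_\infty$, the logarithm has the same expansion on a disc of radius $2c/\|h\|_\infty$. Cauchy's estimates give (ii).

Finally, the maximizer moves by $\mathfrak a_t^{-1}\mathfrak r_t$. Applying this to the perturbation $h'$, we get
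\[
[h]_{V+h'}\le C\big([h]_V+\|h\|_\infty[h']_V\big)\le C[h]_V .
\]
Exchanging $V$ and $V+h'$ completes (iii).
\end{proof}

The useful feature of (ii) is that two powers of $h$ are averaged against one probability measure. This lets us use $\sum_I\sigma_I^2\le n^p$ even at localized configurations.

\subsection{Replacing the couplings}

Terms that are nonlinear in $u$ will be discarded with the following bound, proved in Appendix A.

\begin{lem}\label{lem:norm}
Let $X$ be a tensor on $[n]^p$ with independent symmetric entries, $|X_I|\le\kappa_0$ and $\E X_I^2\le\varsigma^2n^{1-p}$. With probability $1-O(1/n)$, for each $2\le k\le p$,
\[
|\langle X,w^1\otimes\dots\otimes w^p\rangle|\le(\log n)^C\big(\varsigma\,n^{1-k/2}+\kappa_0\big)
\]
whenever $k$ of the vectors $w^j$ lie in the Euclidean unit ball and the others lie in $[-1,1]^n$.
\end{lem}

\begin{proof}[Proof of Proposition \ref{prop:transfer}]
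Expand $\sigma_I=\prod_{i\in I}(v_i+u_i)$ by degree in $u$. Let $\phi_I$ be the part of degree at most one, and $\hat\phi_I$ the part of degree at most two. Since $u_i$ and $v_i$ have the same sign, $|\phi_I|\le|\hat\phi_I|\le|\sigma_I|$. On $W$,
\[
\|\phi_I\|_\infty\le Ca^p\ell,\qquad \|\hat\phi_I\|_\infty\le Ca^p\ell^2 .
\]

\smallskip\noindent\emph{Step 1: truncation.}
For $I$ not a spike, put $\kappa_I'=\kappa_I1\{|J_I|\le n^\eta\}$ and $\kappa_I''=\kappa_I-\kappa_I'$. Then $\E\kappa_I''^2\le n^{-c}\omega^2$. Replace $\kappa_I\sigma_I$ by
\[
h_I=\kappa_I'\hat\phi_I+\kappa_I''\phi_I .
\]
We have discarded terms of degree $k\ge3$ in $u$ for $\kappa'$, and of degree $k\ge2$ for $\kappa''$. By Lemma \ref{lem:norm}, with probability $1-O(1/n)$ their sum is bounded on $W$ by
\[
n^{o(1)}\big(\ell/\sqrt n+n^{-c}+\kappa_0\ell^{p-2}\big)\ell^2\le n^{-c}\ell^2 .
\]
Here we used $\ell^2\le n^{\gamma+o(1)}$ and $\kappa_0\ell^{p-2}\le n^{-\eta+o(1)}$. Lemma \ref{lem:der}(i) bounds the resulting change of $\Psi$.

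\smallskip\noindent\emph{Step 2: Lindeberg replacement.}
Let $\tilde h_I=g_I'\hat\phi_I+g_I''\phi_I$, where $g_I'$ and $g_I''$ are independent centred Gaussians with the variances of $\kappa_I'$ and $\kappa_I''$. The vectors $(\kappa_I',\kappa_I'')$ and $(g_I',g_I'')$ are symmetric and have the same covariance.

Let $\Phi$ be a smooth step from $0$ to $1$ on $[0,1]$, and consider $\Xi(V)=\Phi((\Psi(V)-x-w)/w)$. Write $[h]^2_V$ for the sum of the corresponding quantities for the two terms of $\Psi$. By Lemma \ref{lem:der}(ii) and $w\ge1$,
\begin{equation}\label{eq:Xi}
\Big|\frac{d^k}{dt^k}\Xi(V+th)\Big|\le\frac Cw[h]_V^2\|h\|_\infty^{k-2},\qquad k=2,4,\quad |t|\,\|h\|_\infty\le c .
\end{equation}
We have $\|h_I\|_\infty\le Ca^p(\omega n^\eta\ell^2+\kappa_0\ell)=o(1)$. Likewise $\|\tilde h_I\|_\infty=o(1)$, except with a probability smaller than every power of $n$. That exceptional event contributes $o(1/n)$ below, since $\Xi$ is bounded and its Taylor coefficients are polynomially bounded.

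For $0\le z\le1$, form a potential $V^z$ by adding to $U$, independently for each non-spike $I$, the term $h_I$ with probability $z$ and $\tilde h_I$ otherwise. Let $V^{z,I}$ omit the $I$th term. Then
\[
\frac d{dz}\E\,\Xi(V^z)=\sum_I\E\big[\Xi(V^{z,I}+h_I)-\Xi(V^{z,I}+\tilde h_I)\big].
\]
Expand to fourth order. The terms of order at most three cancel. By \eqref{eq:Xi}, the $I$th summand is at most
\[
\frac{n^{o(1)}}w\big(\omega^4n^{4\eta}\ell^4+\ell^2\E\kappa_I^4\big)\,\E[\hat\phi_I]_{V^{z,I}}^2\le\frac{n^{-p-c}\ell^2}w\,\E[\hat\phi_I]_{V^{z,I}}^2 .
\]
For the last inequality, note that $n^p\omega^4n^{4\eta}\ell^2\le n^{2-p+4\eta+\gamma+o(1)}\le n^{-c}$. Also $n^p\E\kappa_I^4\le Cn^p\omega^{\alpha'}\le n^{-c}$ for any $\frac{2p}{p-1}<\alpha'<\min(\alpha,4)$.

With probability at least $1/2$, independently of $V^{z,I}$, the omitted term is bounded pointwise by $C\omega|\hat\phi_I|$. Since $\omega\|\hat\phi_I\|_\infty=o(1)$, Lemma \ref{lem:der}(iii) yields
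\[
\sum_I\E[\hat\phi_I]^2_{V^{z,I}}\le C\sum_I\E[\hat\phi_I]^2_{V^z}\le Cn^pa^{2p}.
\]
So the replacement changes $\E\,\Xi$ by at most $Cn^{-c}\ell^2/w+o(1/n)$.

\smallskip\noindent\emph{Step 3: repeated indices.}
The potential $V^g$ also contains $O(n^{p-1})$ monomials with a repeated index. Their coefficients are independent Gaussians of variance $O(\omega^2)$. Insert them, truncated to $\hat\phi_I$, by the same interpolation. This time we expand only to second order. On $W$ we have $\sum_i\sigma_i^4\le8(na^2+\ell^4)$. So the error is at most
\[
\frac{C\omega^2}w\Big(n^{p-2}\sup_W\sum_i\sigma_i^4+n^{p-1}a^{2p}\Big)\le\frac Cw\big(a^{2p}+\ell^4/n\big).
\]

\smallskip\noindent\emph{Step 4: undoing the truncation.}
The Gaussian coefficients are bounded by $\omega\log n\le\kappa_0$ with probability $1-O(1/n)$. As in Step 1, restoring their discarded terms changes the potential on $W$ by at most $n^{-c}\ell^2$. Finally, $V^g$ has Gaussian coefficients on the spikes. As in \eqref{eq:U}, these contribute at most $\omega\log n\,(\ell+n^{2p\eta})^p\le n^{-c}\ell^2$.

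After decreasing $c$, Steps 1 and 4 each change $\Psi$ by at most $w$. The proposition follows.
\end{proof}

\subsection{Proof of the main theorems}

We first show that $\D$ carries almost all the weight of the bottom of the well.

\begin{lem}\label{lem:bottom}
For $V=V_n$ and small $\delta$, $Z(\D_\delta\setminus\D)/Z(\D)\to0$ in probability.
\end{lem}

\begin{proof}
Put $r_0=a^{p+1}$, and let $r=2^jr_0\le2\delta L$ with $j\ge0$. On $W_{2r}$ we have $|U|\le r^2/20$ if $\delta$ is small. By \eqref{eq:levy}, $\E G(W_{2r}\setminus W_r)\le e^{-r^2/3}$. So for $V^g$ the ratio $Z(W_{2r}\setminus W_r)/Z(\D)$ is at most $Ce^{-r^2/5}$, except with probability $O(1/n)$. Apply Proposition \ref{prop:transfer} with $\ell=2r$ and $w=r^2/100$. For $V_n$ the ratio is then at most $e^{-r^2/10}$, except with probability $C(n^{-c}+a^{2p}/r^2)$. Summing over $j$, both the ratios and these probabilities tend to zero.

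It remains to treat $A=W_{r_0}\setminus\D$. Let $B=\D\cap\{\sum_i\sigma_i^4\le4n\}$. Then $\mu(B)\to1$, $\mu(A)\le ne^{-(1/2-o(1))a^2}$, and $U=o(1)$ on $W_{r_0}$. So $Z(A)/Z(B)\le e^{-a^2/3}$ for $V^g$, with high probability.

The monomials of $V^g$ with a repeated index form an independent centred Gaussian field, of variance at most $\frac Cn\sum_i\sigma_i^4$. This variance is $O(1)$ on $B$ and $O(a^2)$ on $A$. Delete this field. With high probability, $Z(A)$ grows by a factor at most $\exp(a^{3/2})$, by Jensen's inequality. Also $Z(B)$ shrinks by a factor at most $n$, by Markov's inequality. The last assertion of Proposition \ref{prop:transfer}, with $\ell=r_0$ and $w=2$, now gives $Z(A)/Z(B)\to0$ for $V_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\lambda=e^{-sL^2}$. We use Proposition \ref{prop:transfer} with $\ell=L\log n$ and $w=L^2/\log n$. Its error tends to zero, uniformly in $\lambda$, and $w=o(L^2)$. So both conclusions of Proposition \ref{prop:barrier} hold for $V_n$, with a smaller $c$.

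If $s>\Delta(\beta)$, Lemma \ref{lem:spec}(i) gives $\pi_n(1/\lambda)\le e^{-cL^2}$ with high probability.

Now let $s$ be as in Proposition \ref{prop:barrier}(ii). Start from the Gibbs law conditioned on $\D_\delta$. By Lemma \ref{lem:spec}(ii), with probability tending to one the dynamics stays in $W_{\ell+1}$ up to time $1/\lambda$ and ends in $\D_\delta$. By Lemma \ref{lem:bottom}, the same holds for the Gibbs law conditioned on $\D$. By stationarity, the probability of ending in $\D_\delta\setminus\D$ is at most $Z(\D_\delta\setminus\D)/Z(\D)$. Hence $\pi_n(1/\lambda)\to1$.

On $W_{\ell+1}$ we have $\|\sigma\|_\infty\le2L\log n$. To bound the energy there, expand $V_n-U$ in $u$ and $v$, and apply Lemma \ref{lem:norm}. The terms of degree at least two in $u$ contribute $n^{o(1)}L^2\le n$, and so does $U$. For the other terms use the case $k=2$, with two factors of Euclidean norm at most $\sqrt n$, one of which is $u$ if $u$ occurs. They contribute at most $n(\log n)^C$.

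All estimates hold for every sequence of spike configurations allowed in Section 2.1. So the conditioning can be removed.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:parisi}]
For $V^g$, the weight $Z(\D)$ is within a factor $2$ of the Gaussian partition function at $\beta_n$, with high probability. Apply Proposition \ref{prop:transfer} to $\pm\log Z(\D)$, with $\ell=a$ and $w=\sqrt n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:law}]
Since $\pi_n$ is monotone, Theorem \ref{thm:main} gives $L^{-2}\log t_n\to\Delta(\beta)$ in probability. Moreover, $L^2=K^{-2/(p-2)}$ and $K/(\omega b_n)\Rightarrow\mathsf E^{-1/\alpha}$.
\end{proof}

\appendix
\section{Proofs of Technical Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:q}]
If $\beta\le\beta_c$, then $\varrho=0$ and \eqref{eq:q} reads $\varphi'(q)=0$.

Let $\beta>\beta_c$, so that $q>0$ and $\varrho>0$. By (P), $F$ vanishes on the support of $\zeta$, and $F'(q)\le0$. Integrate $tF(t)$ against $\zeta$. Use $\int_{(t,1]}t'\,d\zeta(t')=1-\hat x(t)-tx(t)$ and $(t/\hat x)'=(\hat x+tx)/\hat x^2$. This gives
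\[
\beta^2p\varrho=\int_0^q\frac{1-\hat x-tx}{\hat x^2}\,dt=\beta^2pq^{p-1}-\frac q{1-q},
\]
which is \eqref{eq:q}. Since $\varrho>0$ and $F'(q)\le0$,
\[
\frac1{1-q}<\beta^2pq^{p-2}\le\frac1{(p-1)(1-q)^2}.
\]
Hence $q>\frac{p-2}{p-1}\ge\frac12$. The function $t^{p-2}(1-t)^2$ is therefore strictly decreasing on $[q,1)$. Together with $F'(q)\le0$, this shows that $\beta^2pt^{p-1}-t/(1-t)$ is strictly decreasing there. So \eqref{eq:q} has no larger solution.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
We separate large and small entries, in the spirit of \cite{FKS} and \cite[Lemma 2.6]{SS}.

Decompose a unit vector by its level sets. This writes it as a combination, of total weight at most $C\sqrt{\log n}$, of vectors that equal $\pm|B|^{-1/2}$ on a set $B$ and vanish elsewhere. The extreme points of the cube are sign vectors. So it suffices to bound
\[
D^{-1/2}\sum_{I\in Q}\pm X_I,\qquad Q=B_1\times\dots\times B_k\times[n]^{p-k},\qquad D=\prod_j|B_j|,
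\]
where the signs have product form. There are at most $e^{Cn}$ choices of $Q$ and signs. Put $m=\max_j|B_j|$ and $r=\lceil3pm\log n\rceil$.

By Chernoff's bound, with probability $1-O(1/n)$, the sum of $X_I^2$ over every slice obtained by fixing $k-1$ indices is at most
\[
\Sigma=C(\varsigma^2n^{2-k}+\kappa_0^2\log n).
\]
The box $Q$ is covered by $D/m$ such slices. By the Cauchy--Schwarz inequality, its $r$ largest entries contribute at most
\[
D^{-1/2}(rD\Sigma/m)^{1/2}\le C(\Sigma\log n)^{1/2}.
\]

Next put $M=D\varsigma^2n^{1-k}$, so that $\E\sum_QX_I^2\le M$. The probability that the $j$th largest $X_I^2$ in $Q$ exceeds $t$ is at most $(M/t)^j/j!$. For $t=e^2M/j$ this is at most $e^{-j}$. Sum over $j>r$, over the at most $(n+1)^{pm}$ boxes with a given $m$, and over $m$. With probability $1-O(1/n)$, in every box the remaining entries satisfy $\sum X_I^2\le CM\log n$.

Now condition on the absolute values of the entries. Hoeffding's inequality and a union bound over the $e^{Cn}$ choices show that, with probability $1-e^{-n}$, the remaining entries contribute at most
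\[
CD^{-1/2}(nM\log n)^{1/2}=C\varsigma\,n^{1-k/2}\sqrt{\log n}.
\]
Adding the two contributions proves the lemma.
\end{proof}

\end{document}
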